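\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\PB}{\mathfrak{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of approximate controllability]{A short proof of approximate controllability for fractional non-instantaneous impulsive equations with state-dependent delay and bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, Caputo derivative, state-dependent delay}

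\begin{abstract}
This paper gives a short proof of the approximate controllability theorem of Arora, Mohan and Dabas for Caputo equations of order $\frac12<\alpha<1$ with non-instantaneous impulses and state-dependent delay. Their main hypotheses are a compact semigroup, a resolvent condition on the linear part and a nonlinearity bounded independently of the state. The last impulse must end before the final time. We control only after that impulse, choose the control by a partition of unity, and apply Schauder's theorem on a compact set fixed in advance. For the integral phase spaces used by these authors, nothing more is assumed. For an abstract phase space we assume two continuity properties that their proof also uses, one of which is unnecessary if the delay does not look into the future. Counterexamples show that the statement is false without such provisos.
\end{abstract}
\maketitle

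\section{Introduction}

A drug released into the bloodstream changes the state of a patient abruptly and then goes on acting for some time. Hern\'andez and O'Regan \cite{HO} modelled such effects by non-instantaneous impulses, which prescribe the state on whole intervals. Memory enters these models through delays and fractional time derivatives. In infinite dimensions, the basic control question is whether the reachable states are dense.

A standard approach is the resolvent operator method of Mahmudov \cite{M}. Arora, Mohan and Dabas \cite[Theorem 4.3]{AMD} applied it to fractional systems in Banach spaces with non-instantaneous impulses and state-dependent delay. They solve a linear regulator problem and use the duality mapping to build a feedback on each interval between impulses. They bound these feedbacks by a discrete Gronwall inequality and check the Arzel\`a--Ascoli conditions for the resulting nonlinear operator. Finally, they remove the regularization along weakly convergent subsequences.

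Other approaches are known for related systems. Seidman \cite{S} and Naito and Seidman \cite{NS} treat the nonlinearity of a first order equation as a forcing term and recover it by a fixed point argument. Bashirov and Ghahramanlou \cite{BG} steer only on a final interval. Leiva et al.\ \cite{L} use that idea for a heat equation with non-instantaneous impulses, assuming unique solvability. Linear fractional diffusion equations are approximately controllable in any positive time, by analyticity in time; see Fujishiro and Yamamoto \cite{FY} and Pandolfi \cite{Pa}.

We combine the scheme of \cite{S,NS} with steering on the last interval. A short Laplace transform argument shows that the linear control operator of that interval has dense range. It therefore has a continuous approximate right inverse, and with this inverse \emph{every} trial trajectory ends near the target. It remains only to find a trial trajectory that solves the equation, and Schauder's theorem provides one. There is no regulator problem, a priori estimate or limit in a regularization parameter. Compactness has to be proved for one linear operator only. No result of \cite{AMD} is used.

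The system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}_{0,t}^{\alpha}x(t)&=Ax(t)+Bu(t)+f(t,x_{\rho(t,x_t)}),&& t\in(\tau_k,t_{k+1}],\ 0\le k\le m,\\
x(t)&=h_k(t,x(t_k^-)),&& t\in(t_k,\tau_k],\ 1\le k\le m,\\
x_0&=\psi\in\PB,
\end{aligned}
\right.
\end{equation}
where
\begin{itemize}
\item $\frac12<\alpha<1$, $J=[0,T]$ and $0=t_0=\tau_0<t_1\le\tau_1\le\dots\le t_m\le\tau_m<t_{m+1}=T$;
\item $A$ generates a $C_0$-semigroup with $\|\TT(t)\|\le M$ on a real separable reflexive Banach space $\X$ with strictly convex dual;
\item $\UU$ is a separable Hilbert space, $B\in\mathcal L(\UU,\X)$ and $u\in L^2(J;\UU)$;
\item $x_t(\theta)=x(t+\theta)$ for $\theta\le0$, and $\PB$ is a phase space of such histories;
\item $f:J\times\PB\to\X$, $h_k:[t_k,\tau_k]\times\X\to\X$, and $\rho:J\times\PB\to(-\infty,T]$ is continuous.
\end{itemize}

The statement printed in \cite{AMD} needs two corrections. First, it allows $t_m<\tau_m=T$, in which case $x(T)$ is a value of the bounded map $h_m$ and the conclusion fails. An impulse with $t_m=T$ acts nowhere and can be deleted. This is why we require $\tau_m<T$. Second, in two places the hypotheses give continuity in each variable separately, while the proof uses more. For the integral phase spaces of \cite[Example 2.8]{AMD}, we show that the printed hypotheses suffice. For abstract phase spaces they do not, and we prove the theorem with the continuity that the original proof uses (Assumption \ref{cont}).

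Section \ref{pre} contains the definitions and assumptions. Section \ref{lin} treats the linear problem, and Section \ref{semi} proves the theorem. Section \ref{app}, on which the proof does not depend, gives an application and the two counterexamples.

\section{Preliminaries}\label{pre}

Let $\phi_\alpha$ be the one-sided stable probability density \cite[Section XIII.6]{F}. It satisfies
\begin{equation}\label{stable}
\int_0^\infty e^{-\lambda\theta}\phi_\alpha(\theta)\dd\theta=e^{-\lambda^\alpha}\quad(\lambda\ge0),\qquad
\int_0^\infty\theta^{-\alpha}\phi_\alpha(\theta)\dd\theta=\frac1{\Gamma(1+\alpha)}.
\end{equation}
The second identity follows by integrating the first against $\lambda^{\alpha-1}$. Put
\begin{equation}\label{K}
\TT_\alpha(t)=\int_0^\infty\phi_\alpha(\theta)\,\TT\big((t/\theta)^\alpha\big)\dd\theta,\qquad
K(t)=\int_0^\infty\phi_\alpha(\theta)\,\frac{\alpha t^{\alpha-1}}{\theta^{\alpha}}\,\TT\big((t/\theta)^\alpha\big)\dd\theta.
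\end{equation}
After the substitution $\xi=\theta^{-\alpha}$, these are the usual operators $\TT_\alpha(t)$ and $t^{\alpha-1}\widehat{\TT}_\alpha(t)$ of \cite{AMD,ZJ}. The family $\TT_\alpha$ is bounded and strongly continuous, $\TT_\alpha(0)=I$, and $\|K(t)\|\le Mt^{\alpha-1}/\Gamma(\alpha)$. Fubini's theorem, the substitution $r=(t/\theta)^\alpha$ and \eqref{stable} give
\begin{equation}\label{lap}
\int_0^\infty e^{-\lambda t}K(t)z\dd t=\int_0^\infty e^{-\lambda^\alpha r}\,\TT(r)z\dd r,\qquad\lambda>0,\ z\in\X.
\end{equation}

The next statement is \cite[Lemma 3.2]{AMD}, here with a shorter proof.

\begin{lem}\label{Q}
If $\TT(t)$ is compact for $t>0$, then $(Qg)(t)=\int_0^tK(t-s)g(s)\dd s$ defines a compact operator $Q:L^2(J;\X)\to C(J;\X)$.
\end{lem}

\begin{proof}
A compact semigroup is norm continuous for $t>0$ \cite[Chapter 2, Theorem 3.2]{P}. By \eqref{K} and dominated convergence, $K$ is continuous from $(0,\infty)$ into the Banach space $\mathcal K$ of compact operators on $\X$. Since $\alpha>\frac12$, we have $K\in L^2(J;\mathcal K)$.

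By the Cauchy--Schwarz inequality, convolution with a kernel $G$ has norm at most $\|G\|_{L^2(J;\mathcal K)}$ from $L^2$ to the supremum norm. Step functions are dense in $L^2(J;\mathcal K)$, so it suffices to treat $G=\chi_{[0,a]}V$ with $V\in\mathcal K$. The convolution is then $t\mapsto V\int_{(t-a)^+}^tg(s)\dd s$. For $\|g\|_{L^2}\le1$, these functions are uniformly $\frac12$-H\"older and take values in one compact set. The Arzel\`a--Ascoli theorem applies.
\end{proof}

Let $\mathrm{PC}(J;\X)$ consist of the functions that are continuous on $[0,t_1]$ and on each $(t_k,t_{k+1}]$ and have right limits at $t_1,\dots,t_m$. It carries the supremum norm. Put $E=\{x\in\mathrm{PC}(J;\X):x(0)=\psi(0)\}$, extend each $x\in E$ by $\psi$ to negative times, and write
\[
(Nx)(s)=f(s,x_{\rho(s,x_s)}),\qquad s\in J.
\]
For $w\in C(J;\X)$ with $w(0)=0$, define $x=Sw$ from left to right by
\begin{equation}\label{S}
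x(t)=\begin{cases}
\TT_\alpha(t)\psi(0)+w(t),&t\in[0,t_1],\\
h_k(t,x(t_k)),&t\in(t_k,\tau_k],\\
\TT_\alpha(t-\tau_k)h_k(\tau_k,x(t_k))+w(t)-w(\tau_k),&t\in(\tau_k,t_{k+1}],
\end{cases}
\end{equation}
for $k=1,\dots,m$. Then $Sw\in E$ whenever the $h_k$ are continuous in $t$. In this notation, Definitions 2.6 and 2.11 of \cite{AMD} read as follows.

\begin{Def}
A \emph{mild solution} of \eqref{sys} with control $u\in L^2(J;\UU)$ is a function $x\in E$ such that $x=SQ(Bu+Nx)$. The system is \emph{approximately controllable} if the final values $x(T)$ of mild solutions, over all controls, are dense in $\X$.
\end{Def}

\subsection{Phase space}
A phase space is a complete seminormed space $\PB$ of functions $(-\infty,0]\to\X$ with the following property. If $x_0\in\PB$ and $x|_J\in\mathrm{PC}(J;\X)$, then $x_t\in\PB$ and
\[
\|x_t\|_\PB\le\Lambda(t)\sup_{0\le s\le t}\|x(s)\|+\Upsilon(t)\|x_0\|_\PB,\qquad t\in J,
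\]
where $\Lambda$ and $\Upsilon$ are bounded on $J$ and independent of $x$. In particular,
\begin{equation}\label{Delta}
\Delta(x,y):=\sup_{t\le T}\|x_t-y_t\|_\PB\le C\|x-y\|_\infty,\qquad x,y\in E.
\end{equation}
Let $\mathcal Q(\rho^-)$ be the set of nonpositive values of $\rho$. As in \cite{AMD}, the map $t\mapsto\psi_t$ is assumed to be continuous and bounded from $\mathcal Q(\rho^-)$ into $\PB$.

\begin{Ex}\label{int}
The \emph{integral phase spaces} of \cite[Example 2.8]{AMD} consist of the measurable functions that are piecewise continuous on $[-r_0,0]$ and have finite seminorm
\[
\|\varphi\|_\PB=\int_{-r_0}^0\|\varphi(\theta)\|\dd\theta+\Big(\int_{-\infty}^{-r_0}\omega(\theta)\|\varphi(\theta)\|^p\dd\theta\Big)^{1/p}.
\]
Here $r_0\ge0$ and $1\le p<\infty$. The weight $\omega$ is integrable and locally bounded, and $\omega(t+\theta)\le H(t)\omega(\theta)$ for $t\le0$ and a.e.\ $\theta<0$, with $H$ locally bounded.

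In these spaces $\Delta(x,y)\le C\|x-y\|_{L^p(J;\X)}$. Moreover, $t\mapsto x_t$ is continuous on $J$ for every $x\in E$. If $x$ is bounded with bounded support, this is continuity of translations in $L^1$ and $L^p$. In general, truncate $\psi$ on $(-\infty,-r_0)$ to such a function $\tilde\psi$. This changes $x_t$ by at most $H(-t)^{1/p}\|\psi-\tilde\psi\|_\PB$, which can be made uniformly small.
\end{Ex}

\subsection{Resolvent operator and assumptions}
Let $\mathcal J:\X\to\X^*$ be the duality mapping, and let $\Phi=\int_0^TK(t)BB^*K(t)^*\dd t:\X^*\to\X$. The following are the hypotheses of \cite[Theorem 4.3]{AMD}, with their original labels. The smallness condition (4.2) imposed there follows from (H4), and we do not use it.

\begin{Ass}\label{ass}\leavevmode
\begin{itemize}
\item[(H0)] For every $y\in\X$, the solution $z_\lambda=\lambda(\lambda I+\Phi\mathcal J)^{-1}y$ of $\lambda z_\lambda+\Phi\mathcal J[z_\lambda]=\lambda y$ tends to $0$ as $\lambda\downarrow0$.
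\item[(H1)] $\TT(t)$ is compact for $t>0$.
\item[(H3)] Each $h_k(t,z)$ is bounded, continuous in $t$ for fixed $z$, and completely continuous in $z$ for fixed $t$.
\item[(H4)] The map $f(s,\cdot)$ is continuous for a.e.\ $s$. For $x\in E$, the function $Nx$ is strongly measurable, and $t\mapsto f(s,x_t)$ is continuous on $\mathcal Q(\rho^-)\cup J$ for each $s$. Finally, $\|f(s,\varphi)\|\le\gamma(s)$ on $J\times\PB$, where $\gamma\in L^{1/\alpha_1}(J)\subset L^2(J)$ for some $\alpha_1\in[0,\frac12)$.
\end{itemize}
\end{Ass}

Step 2 of the proof of \cite[Theorem 4.2]{AMD}, on which Theorem 4.3 there rests, uses two further properties. The first is
\begin{equation}\label{N}
x^n\to x\text{ in }E\quad\Longrightarrow\quad Nx^n\to Nx\text{ a.e.\ on }J.
\end{equation}
The second is that $z_n\to z$ implies $h_k(t,z_n)\to h_k(t,z)$ uniformly in $t$, which is joint continuity of $h_k$. Together they form alternative (C2) below.

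\begin{Ass}\label{cont}
At least one of the following holds.
\begin{itemize}
\item[(C1)] $\PB$ is an integral phase space.
\item[(C2)] Property \eqref{N} holds and every $h_k$ is jointly continuous.
\item[(C3)] Property \eqref{N} holds and $\rho(t,\varphi)\le t$ on $J\times\PB$.
\end{itemize}
\end{Ass}

By \eqref{Delta} and the next lemma, \eqref{N} is automatic in the usual situations. Condition (i) is one of the phase space axioms of Hale and Kato \cite{HK}.

\begin{lem}\label{Nem}
Assume (H4), and let $x^n,x\in E$ with $\Delta(x^n,x)\to0$. Suppose that (i) $t\mapsto x_t$ is continuous from $J$ into $\PB$, or (ii) $f(s,\cdot)$ is uniformly continuous on bounded sets for a.e.\ $s$. Then $Nx^n\to Nx$ a.e.
\end{lem}

\begin{proof}
Fix $s$ outside a null set. Then $r_n=\rho(s,x^n_s)\to r=\rho(s,x_s)$ and $\|x^n_{r_n}-x_{r_n}\|_\PB\to0$. In case (i), $x^n_{r_n}\to x_r$, and $f(s,\cdot)$ is continuous. In case (ii), $f(s,x^n_{r_n})-f(s,x_{r_n})\to0$ because $(x_{r_n})$ is bounded, and $f(s,x_{r_n})\to f(s,x_r)$ by (H4).
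\end{proof}

\section{Linear Control Problem on the Last Interval}\label{lin}

Let $\mathcal U$ be the space of controls in $L^2(J;\UU)$ that vanish on $[0,\tau_m]$, and define $L:\mathcal U\to\X$ by $Lu=(QBu)(T)$. Hypothesis (H0) concerns the whole of $J$. We transfer it to $[\tau_m,T]$ using $\alpha<1$. The inversion formula in the proof is due to Phragm\'en \cite{Ph}; see also \cite[Chapter 4, Lemma 1.1]{P}.

\begin{lem}\label{dense}
Under (H0), the range of $L$ is dense in $\X$.
\end{lem}

\begin{proof}
Let $x^*\in\X^*$ annihilate $\ran L$. Fix $v\in\UU$ and put
\[
\kappa(t)=\langle K(t)Bv,x^*\rangle,\qquad g(r)=\langle\TT(r)Bv,x^*\rangle,\qquad\delta=T-\tau_m>0.
\]
The controls $\chi_{(T-t,T]}v$ give $\int_0^t\kappa=0$ for $t\le\delta$, so $\kappa=0$ a.e.\ on $(0,\delta)$. Also, $\kappa$ is bounded on $[\delta,\infty)$. Hence \eqref{lap}, with $\lambda=\mu^{1/\alpha}$, bounds the Laplace transform of $g$:
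\[
|\hat g(\mu)|\le Ce^{-\delta\mu^{1/\alpha}},\qquad\mu\ge1.
\]
Since $1/\alpha>1$, we get $e^{a\mu}\hat g(\mu)\to0$ as $\mu\to\infty$, for every $a>0$. The function $g$ is bounded and continuous, so termwise integration of the exponential series gives
\[
\int_0^\infty\Big(1-\exp\big(-e^{n(a-r)}\big)\Big)g(r)\dd r=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,e^{jna}\,\hat g(jn).
\]
As $n\to\infty$, the right side tends to $0$. The left side tends to $\int_0^ag$ by dominated convergence, since the bracket lies between $0$ and $\min\{1,e^{a-r}\}$. Thus $g\equiv0$, and $\kappa\equiv0$ by \eqref{K}.

As $v$ was arbitrary, $x^*$ annihilates $\ran\Phi$. Now (H0) gives $\langle y,x^*\rangle=\langle z_\lambda,x^*\rangle\to0$ for every $y\in\X$. So $x^*=0$, and the Hahn--Banach theorem finishes the proof.
\end{proof}

In place of the resolvent feedback we use the standard construction of an approximate selection by a partition of unity (cf.\ \cite{Mi}).

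\begin{lem}\label{inv}
Under (H0), for every $\varepsilon>0$ there is a continuous map $P:\X\to\mathcal U$ such that $\|LP(y)-y\|\le\varepsilon$ for all $y\in\X$.
\end{lem}

\begin{proof}
By Lemma \ref{dense}, choose $u_j\in\mathcal U$ such that $(Lu_j)_{j\ge1}$ is dense in $\X$. Set
\[
c_j(y)=\frac{(\varepsilon-\|y-Lu_j\|)^+}{2^j(1+\|u_j\|)},\qquad P(y)=\frac{\sum_jc_j(y)u_j}{\sum_jc_j(y)}.
\]
Both series converge uniformly and the denominator is positive, so $P$ is continuous. The vector $LP(y)$ is an average of points $Lu_j$ within distance $\varepsilon$ of $y$.
\end{proof}

\section{Approximate Controllability of the Semilinear System}\label{semi}

We use Schauder's theorem in its simplest form: a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.

\begin{theorem}\label{main}
Let $\tau_m<T$. Assume (H0), (H1), (H3), (H4) and one of (C1)--(C3). Then the system \eqref{sys} is approximately controllable. More precisely, for every $\zeta\in\X$ and $\varepsilon>0$ there are a control vanishing on $[0,\tau_m]$ and a corresponding mild solution $x$ with $\|x(T)-\zeta\|\le\varepsilon$.
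\end{theorem}

\begin{proof}
\textbf{Step (1):} \emph{Reduction to a fixed point.} Let $W$ be the closure in $C(J;\X)$ of $\{Qg:\|g\|_{L^2}\le\|\gamma\|_{L^2}\}$. It is convex, its elements vanish at $0$, and it is compact by Lemma \ref{Q}. Take $P$ from Lemma \ref{inv}, and for $w\in W$ define
\[
u_w=P\big(\zeta-(Sw)(T)\big),\qquad x^w=Sw+QBu_w,\qquad Fw=QNx^w.
\]
By (H4), $F$ maps $W$ into $W$. By the choice of $P$,
\[
\|x^w(T)-\zeta\|=\big\|Lu_w-\big(\zeta-(Sw)(T)\big)\big\|\le\varepsilon\qquad\text{for every }w\in W.
\]
Since $QBu_w$ vanishes on $[0,\tau_m]$, formula \eqref{S} gives $x^w=S(w+QBu_w)$. If $Fw=w$, this reads $x^w=SQ(Nx^w+Bu_w)$, so $x^w$ is a mild solution with control $u_w$. It therefore suffices to find a fixed point of $F$.

\medskip\noindent
\textbf{Step (2):} \emph{A fixed point under (C1) or (C2).} Let $w^n\to w$ in $W$. By \eqref{S} and induction on $k$, we have $(Sw^n)(t_k)\to(Sw)(t_k)$ for all $k\le m+1$. In particular, $u_{w^n}\to u_w$. Hence $x^{w^n}\to x^w$ uniformly outside the intervals $(t_k,\tau_k]$, and pointwise and boundedly on them.

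Under (C1), this implies convergence in $L^p(J;\X)$, so Example \ref{int} and Lemma \ref{Nem}(i) apply. Under (C2), the convergence is uniform on $J$, so \eqref{N} applies. In both cases $Nx^{w^n}\to Nx^w$ a.e., and then in $L^2(J;\X)$ by domination with $\gamma$. Thus $F$ is continuous, and Schauder's theorem gives a fixed point.

\medskip\noindent
\textbf{Step (3):} \emph{A fixed point under (C3).} We run the same argument one interval at a time. Since $\rho(t,\cdot)\le t$ and $x^w=Sw$ on $[0,\tau_m]$, the restriction of $Fw$ to any $[0,t_k]$ depends only on that of $w$.

Suppose that $k\le m$ and that $\bar w\in W$ satisfies $F\bar w=\bar w$ on $[0,t_k]$. For $k=0$, any $\bar w$ will do. Consider those $w\in W$ that agree with $\bar w$ on $[0,t_k]$. Their restrictions to $[0,t_{k+1}]$ form a nonempty compact convex set $W_k$, and $F$ induces a self-map of $W_k$. All the corresponding $x^w$ coincide on $[0,\tau_k]$. So, as in Step (2), convergence in $W_k$ implies uniform convergence of $x^w$ on $[0,t_{k+1}]$. Set these functions equal to zero after $t_{k+1}$, which keeps them in $E$. Then \eqref{N} and dominated convergence show that the induced map is continuous. Schauder's theorem gives $w\in W$ with $Fw=w$ on $[0,t_{k+1}]$. After $m+1$ such steps we have a fixed point of $F$.
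\end{proof}

\begin{rem}\label{gen}
The proof uses only the continuity of $h_k(t,\cdot)$, not its complete continuity. The geometry of $\X$ serves only to formulate (H0). The theorem holds in any separable Banach space if (H0) is replaced by density of the span of $\{\TT(r)Bv:r\ge0,\ v\in\UU\}$. In that case, $g\equiv0$ for all $v$ already gives $x^*=0$ in Lemma \ref{dense}.
\end{rem}

\section{Application and Counterexamples}\label{app}

\begin{Ex}[A fractional heat equation]
Let $A$ be the Dirichlet Laplacian on $\X=L^q(0,\pi)$, $1\le q<\infty$, which generates a compact contraction semigroup. Let $B$ be its Green operator, acting from $\UU=L^2(0,\pi)$ into $\X$. The range of $B$ contains $C_c^\infty(0,\pi)$ and so is dense. Take the integral phase space with $r_0=0$, $p=1$ and $\omega(\theta)=e^\theta$, a bounded continuous $\psi$, and
\begin{gather*}
f(t,\varphi)=\sin\Big(\int_{-\infty}^0e^\theta\varphi(\theta)\dd\theta\Big),\qquad\rho(t,\varphi)=t-\min\{1,\|\varphi\|_\PB\},\\
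h_k(t,z)(\xi)=\cos\Big(t+\int_0^\pi z\Big)\sin\xi.
\end{gather*}
Then $f$ is bounded and Lipschitz, and (H3), (H4) and (C1) hold. By Theorem \ref{main} and Remark \ref{gen}, the system is approximately controllable when $\tau_m<T$. This includes the nonreflexive case $q=1$.
\end{Ex}

The next two systems satisfy Assumption \ref{ass} and $\tau_m<T$, yet have no mild solution for any control. In both, $\PB$ is the space of bounded Borel functions with the supremum norm. Both use the separately continuous function
\[
\sigma(a,c)=\frac{2ac}{a^2+c^2},\qquad\sigma(0,0)=0,
\]
which satisfies $|\sigma|\le1$.

\begin{Ex}[Property \eqref{N} cannot be dropped from (C2) or (C3)]
Let $\alpha=\frac35$, $T=\frac12$, $\X=\mathbb R^2$, $\UU=\mathbb R$, $A=\operatorname{diag}(0,-1)$, $Bu=(u,u)$ and $h_k=0$. The two components of $K(t)B$ are linearly independent functions, so $\Phi$ is positive definite and (H0) holds. Let $e_1=(1,0)$ and $\psi=\chi_{\{-1\}}e_1$. With superscripts denoting components, put
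\[
b(\varphi)=\int_0^T\Big(\frac{r^{-\alpha}}{\Gamma(1-\alpha)}(\varphi^1-\varphi^2)(-r)-\varphi^2(-r)\Big)\dd r,\qquad\rho(s,\varphi)=\big(s-|b(\varphi)|^3\big)^+\le s.
\]
Write $I^\nu$ for the Riemann--Liouville integral of order $\nu$. For $x\in E$, the function $b(x_t)=I^{1-\alpha}(x^1-x^2)(t)-I^1x^2(t)$ is $\frac25$-H\"older in $t\in J$.

Because of the spike in $\psi$, the sets $E_t=\{x_t:x\in E\}$, $t\in J$, are at mutual distance at least $1$. Hence, locally in $\varphi$, at most one term of
\[
f(s,\varphi)=\sum_{t\in J}\big(1-3\dist(\varphi,E_t)\big)^+\Big(\tfrac14-\tfrac12\sigma\big(s-t,b(\varphi)^3\big)\Big)e_1
\]
is nonzero. Thus $\|f\|\le1$, the map $f(s,\cdot)$ is continuous, and
\[
f(s,x_t)=\Big(\tfrac14-\tfrac12\sigma\big(s-t,b(x_t)^3\big)\Big)e_1.
\]
This expression is Borel in $(s,t)$, so $Nx$ is measurable. It is also continuous in $t$. The only case to check is $t\to s$ with $b(x_s)=0$, and there the $\sigma$ term is $O(|s-t|^{1/5})$. So (H4) holds.

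Suppose that $x$ is a mild solution. Write $Nx=ge_1$ and $\beta(t)=b(x_t)$. By \eqref{lap}, $K$ has Laplace transform $(\lambda^\alpha-A)^{-1}$. So on $[0,t_1]$ we have $x^1=I^\alpha(u+g)$ and $x^2=I^\alpha(u-x^2)$, which give $\beta=I^1g$. Hence $\beta$ is $1$-Lipschitz there, and $|\beta(s)|\le s\le\frac12$.

If $\beta(s)\ne0$, the delay $a=|\beta(s)|^3$ is at most $|\beta(s)|/4$. Then $q=(\beta(s-a)/\beta(s))^3$ lies in $[\frac13,3]$, and
\[
g(s)=\frac14-\frac{q}{1+q^2}\operatorname{sgn}\beta(s),\qquad\frac q{1+q^2}\ge\frac3{10}.
\]
Therefore $(\beta^2)'=2\beta g\le0$ a.e., so $\beta\equiv0$ on $[0,t_1]$. But then $g\equiv\frac14$ there, contradicting $\beta=I^1g$.
\end{Ex}

\begin{Ex}[Property \eqref{N} alone is not enough]
Let $\X=\UU=\ell^2$ with standard basis $(e_n)_{n\ge1}$, and let $Ae_n=-n^2e_n$. The operator $D=\int_0^1K(t)\dd t$ is compact and diagonal with positive entries. Put $B=D^2$ and choose $v\notin\ran D$, so that $Dv\notin\ran B$. The operator $\Phi$ is diagonal with positive entries, so (H0) holds. Take $m=1$, $t_1=1$, $\tau_1=2$, $T=3$, $\psi=0$ and $\rho\equiv3$.

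The compact sets $Y_n=\{By:\|y\|\le n\}$ have union $\ran B$. The function $d_n(z)=\min\{\frac14,\dist(Bz,BY_n)\}$ is weakly sequentially continuous and vanishes exactly on $Y_n$. Choose a Lipschitz function $\eta:\mathbb R\to[0,1]$ supported in $[-2,-1]$ and equal to $1$ on $[-\frac74,-\frac54]$. Define
\begin{gather*}
h_1(t,z)=\sum_n2^{-n}\sigma\big(t-\tfrac32,d_n(z)\big)e_n,\\
f(s,\varphi)=c(\varphi)v,\qquad c(\varphi)=\sum_n\Big(2^{-n}-\sup_{\theta\le0}\eta(\theta)|\langle\varphi(\theta),e_n\rangle|\Big)^+.
\end{gather*}
The map $h_1$ has relatively compact range, is continuous in $t$, and takes weakly convergent sequences in $z$ to norm convergent ones. So (H3) holds. The functional $c$ is bounded and uniformly continuous, and $t\mapsto c(x_t)$ is continuous because $\eta$ is Lipschitz. So (H4) holds, and \eqref{N} follows from Lemma \ref{Nem}(ii).

Suppose that $x$ is a mild solution, and put $z=x(1)$. For $\varphi=x_3$, the $n$th supremum is $0$ if $z\in Y_n$ and $2^{-n}$ otherwise. Hence $c(x_3)\neq0$ if and only if $z\in\ran B$. On the other hand, $B$ commutes with $K$, so
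\[
z=c(x_3)Dv+B(Qu)(1).
\]
Hence $z\in\ran B$ if and only if $c(x_3)=0$. This is a contradiction.
\end{Ex}

\begin{thebibliography}{99}

\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, Approximate controllability of fractional order non-instantaneous impulsive functional evolution equations with state-dependent delay in Banach spaces, arXiv:2106.02939 (2021). All references are to this version.

\bibitem{BG} A. E. Bashirov and N. Ghahramanlou, On partial approximate controllability of semilinear systems, \emph{Cogent Eng.} \textbf{1} (2014), 965947.

\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, New York, 1971.

\bibitem{FY} K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, \emph{Appl. Anal.} \textbf{93} (2014), 1793--1810.

\bibitem{HK} J. K. Hale and J. Kato, Phase space for retarded equations with infinite delay, \emph{Funkcial. Ekvac.} \textbf{21} (1978), 11--41.

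\bibitem{HO} E. Hern\'andez and D. O'Regan, On a new class of abstract impulsive differential equations, \emph{Proc. Amer. Math. Soc.} \textbf{141} (2013), 1641--1649.

\bibitem{L} H. Leiva, W. Zouhair, M. N. Entekhabi and E. Lucena Delgado, Approximate controllability of semi-linear heat equation with non-instantaneous impulses, memory and delay, arXiv:2008.02094 (2020).

\bibitem{M} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} \textbf{42} (2003), 1604--1622.

\bibitem{Mi} E. Michael, Continuous selections. I, \emph{Ann. of Math. (2)} \textbf{63} (1956), 361--382.

\bibitem{NS} K. Naito and T. I. Seidman, Invariance of the approximately reachable set under nonlinear perturbations, \emph{SIAM J. Control Optim.} \textbf{29} (1991), 731--750.

\bibitem{Pa} L. Pandolfi, Controllability properties for equations with memory of fractional type, \emph{Appl. Math. Optim.} \textbf{84} (2021); arXiv:1904.03940.

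\bibitem{P} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

\bibitem{Ph} E. Phragm\'en, Sur une extension d'un th\'eor\`eme classique de la th\'eorie des fonctions, \emph{Acta Math.} \textbf{28} (1904), 351--368.

\bibitem{S} T. I. Seidman, Invariance of the reachable set under nonlinear perturbations, \emph{SIAM J. Control Optim.} \textbf{25} (1987), 1173--1191.

\bibitem{ZJ} Y. Zhou and F. Jiao, Existence of mild solutions for fractional neutral evolution equations, \emph{Comput. Math. Appl.} \textbf{59} (2010), 1063--1077.

\end{thebibliography}

\end{document}
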